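\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\A}{\vec{A}}
\newcommand{\av}{\vec{a}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\w}{\vec{w}}
\newcommand{\uv}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\g}{\vec{g}}
\newcommand{\ze}{\vec{\zeta}}
\newcommand{\Ps}{\vec{\Psi}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\MSE}{\mathrm{MSE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Optimal Error Rates for Recursive Compressed Sensing with Few Measurements per Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
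\maketitle

\begin{abstract}
We determine the optimal estimation error of recursive compressed sensing, where a sparse stream is sampled in overlapping windows of length $n$ by cyclic shifts of one $m\times n$ matrix. For $\kappa$ non-zero entries per window, each of magnitude $\Omega(\sqrt{\log n})$ times the noise level, Freris, \"O\c{c}al and Vetterli require $m=\Omega(\kappa\log n)$ and guarantee a normalized error of order $1/\sqrt{\log n}$. We show that for random supports, polynomially sublinear sparsity and polynomial dynamic range, the optimal normalized error is of order $\sqrt{(1+\kappa/m)/(n\log n)}$ for \emph{every} $m\ge4$. With no lower bound on the magnitudes and $m=\Omega(\log^2n)$, the optimal squared error per window is of order $\sigma^2(H/n)(1+H/m)$, where $H=\kappa\log(n/\kappa)$ and $\sigma^2$ is the noise variance. The decoder runs in polynomial time. It consists of a) \emph{window shortening}, by differencing measurements, b) \emph{joint decoding} of the short windows, and c) \emph{voting} across periods of the encoder. The matching lower bounds hold for all matrices with normalized columns, all decoders and all delays.
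\end{abstract}

\section{Introduction}

Compressed Sensing (CS) recovers a vector of length $n$ with $\kappa$ non-zero entries from about $\kappa\log(n/\kappa)$ linear measurements \cite{donoho,candestao}. A data stream has no fixed length, so it must be cut into windows before this theory applies. When the windows overlap, each entry is measured many times, and the decoder can use the repetitions to suppress noise.

Recursive Compressed Sensing (RCS), due to Freris, \"O\c{c}al and Vetterli \cite{rcs}, makes such sampling inexpensive. An entry keeps the same sensing column for as long as it stays in the window, so each measurement is a rank-one update of the preceding one. The decoder of \cite{rcs} solves one CS problem per window and averages the results. Its main theorem bounds the normalized error by a quantity of order $1/\sqrt{\log n}$, provided that each window receives $m=\Omega(\kappa\log n)$ measurements and that all non-zero entries exceed $8\sigma\sqrt{2\log n}$ in magnitude.

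We keep the encoder and the noise model, change the decoder, and find the best possible error. It turns out that no window needs to be decodable by itself. For windows that advance one entry at a time, our contributions are as follows.
\begin{enumerate}
\item \textbf{Optimal normalized error.} For randomly supported streams with $\kappa\le n^{1-\alpha}$, whose non-zero magnitudes lie between $C\sigma\sqrt{\log n}$ and $\sigma n^{O(1)}$, we obtain normalized error
\[
O\left(\sqrt{\frac{1+\kappa/m}{n\log n}}\right)\qquad\text{for every } m\ge4 .
\]
Thus four measurements per window already give a polynomially small error. For $m/\kappa\to\infty$, our mean squared error has the optimal leading constant.
\item \textbf{Small entries.} Let $H=\kappa\log(n/\kappa)$ and $m\ge C\log^2n$. With no lower bound on the magnitudes, we obtain squared error $O(\sigma^2(H/n)(1+H/m))$ for all $1\le\kappa\le n/8$. For $\kappa\le n^{1-\alpha}$, the support is detected down to magnitudes of order $\sigma\sqrt{(1+H/m)\log n/n}$. In the regime of \cite{rcs}, this lowers the detection level by a factor of order $\sqrt n$.
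\item \textbf{Lower bounds.} No matrix with normalized columns and no decoder can improve the order of these two error rates or of this detection level.
\item \textbf{Arbitrary supports.} For a fixed matrix with a small restricted isometry constant, we obtain normalized error at most $1/(8\sqrt{n\log n})$ under the magnitude condition of \cite{rcs}. This needs no randomness in the stream and no upper bound on its entries.
\end{enumerate}
We also treat windows that advance by several entries, where the sampling rate falls below one measurement per entry.

The closest earlier result is the theorem of \cite{rcs} itself, and we know of no later improvement of it. Sopasakis, Freris and Patrinos \cite{sopasakis} accelerate its LASSO step, while still decoding windows one by one. Asif and Romberg \cite{asif} give a homotopy solver for streaming measurements, and Romberg \cite{romberg} analyzes streaming least squares. The methods surveyed by Vaswani and Zhan \cite{vaswani} save measurements when a support changes slowly, by starting from an accurate earlier estimate. Felzenszwalb \cite{box} recovers sparse signals from noiseless moving sums, using the fact that the kernel of a moving sum consists of periodic sequences. Our voting step rests on the same structure. Our work differs in that a) it needs no decodable initial window, and b) it gives matching upper and lower bounds on the error in noise as a function of $m$.

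Several of our tools are borrowed. We use iterative hard thresholding \cite{iht} with its standard analysis \cite{foucart}, and de-biasing on a second half of the rows as in Ndaoud and Tsybakov \cite{ndaoud}. We also use the interval-intersection rule of Lepski and of Goldenshluger and Nemirovski \cite{lepski,gn}. Comparing channel capacity with a rate-distortion function is a known route to lower bounds in CS \cite{sarvotham}.

Section~\ref{sec:back} fixes notation and recalls the theorem of \cite{rcs}. Section~\ref{sec:dec} develops the decoder, and Section~\ref{sec:ext} extends it to fixed matrices. Section~\ref{sec:ana} contains the main theorem and the lower bounds.

\section{Background}\label{sec:back}

\subsection{Notation}

Boldface letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural. A subscript $T$ restricts a vector to the entries in $T$, or a matrix to the columns in $T$. We write $\E[X;F]$ for $\E[X1_F]$. Unnumbered positive constants $C,c$ may change from line to line.

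\subsection{Definitions and Properties}

\begin{mydef}[Restricted isometry constant]
The constant $\delta_s$ of a matrix $\A$ is the least $\delta$ such that $\big|\|\A\vv\|^2-\|\vv\|^2\big|\le\delta\|\vv\|^2$ whenever $\vv$ has at most $s$ non-zero entries.
\end{mydef}

\begin{mydef}[Spherical matrix]
A random matrix is \emph{spherical} if its columns are independent and uniform on the unit sphere.
\end{mydef}

A random variable $X$ has \emph{variance proxy} $v$ if $\E e^{tX}\le e^{vt^2/2}$ for all real $t$. Proxies add over independent summands. By H\"older's inequality, a sum of $k$ possibly dependent variables with proxy $v$ has proxy $k^2v$. We use the following standard facts.
\begin{itemize}
\item[(P1)] Let $\av$ be uniform on the unit sphere of $\R^m$. Then $\langle\vv,\av\rangle$ has proxy $\|\vv\|^2/m$. If $\vec\Pi$ is a fixed orthogonal projection of rank $m-k$, then $\|\vec\Pi\av\|^2$ has the $\mathrm{Beta}(\frac{m-k}2,\frac k2)$ law. Hence $\E\|\vec\Pi\av\|^{-2}=\frac{m-2}{m-k-2}$ for $0\le k\le m-3$. For $|k-m/2|\le1/2$, we have $\Prob(\|\vec\Pi\av\|<1/2)\le Ce^{-cm}$.
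\item[(P2)] There is $c_0>0$ such that a spherical $m\times k$ matrix $\vec E$ with $k\le c_0m$ satisfies $\|\vec E^\top\vec E-\vec I\|\le1/4$ with probability at least $1-2e^{-c_0m}$ \cite[Thm.~5.58]{vershynin}.
\item[(P3)] A binomial variable $X$ satisfies $\Prob(X\ge t)\le2^{-t}$ for $t\ge6\E X$.
\item[(P4)] (Gauss--Markov) Consider a linear model with white noise, not necessarily of full rank. If a coordinate has a linear unbiased estimator, then all least-squares solutions agree in that coordinate. Their common value is unbiased and has the least variance among such estimators.
\end{itemize}

\subsection{Setting}

Let the step size $\tau$ divide $n$, and put $r=n/\tau$. The $i$th window of the stream $\{x_j\}_{j\in\Z}$ is $\x^{(i)}=(x_j)_{j\in W_i}$, where $W_i=\{i\tau,\dots,i\tau+n-1\}$. Each entry lies in $r$ windows. Given $\A\in\R^{m\times n}$, let $\av_j$ denote its column of index $j\bmod n$. The RCS encoder produces
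\begin{equation}\label{eq:model}
\y^{(i)}=\sum_{j\in W_i}\av_jx_j+\w^{(i)},
\end{equation}
where the $\w^{(i)}$ are independent $\mathcal N(\vec0,\sigma^2\vec I)$ vectors. The stream, the matrix and the noise are mutually independent. For an estimate $\bar\x^{(i)}$, define
\[
\MSE(i)=\E\|\bar\x^{(i)}-\x^{(i)}\|^2,\qquad
\NE(i)=\E\left[\frac{\|\bar\x^{(i)}-\x^{(i)}\|}{\|\x^{(i)}\|};\ \x^{(i)}\ne\vec0\right].
\]

The main theorem of \cite{rcs} takes $\tau=1$, a small $\delta_\kappa$, and $\Omega(\kappa)$ non-zero entries per window. It also imposes the hypotheses of Cand\`es and Plan \cite{candesplan}: coherence $O(1/\log n)$, $\kappa=O(n/(\|\A\|^2\log n))$, random supports and signs, and magnitudes above $8\sigma\sqrt{2\log n}$. Its conclusion is
\begin{equation}\label{eq:old}
\NE(i)\le\frac{CP}{\sqrt{n\log n}}+C(1-P)\left(1+\sqrt{\frac m{\kappa\log n}}\right),
\end{equation}
where
\[
P\ge\left(1-\frac2{n\sqrt{2\pi\log n}}-\frac{2\kappa}{n^2}-O(n^{-2\log2})\right)^{2n-1}.
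\]
Unit columns give $\|\A\|^2\ge n/m$, so the hypotheses force $m=\Omega(\kappa\log n)$. The resulting bound on $1-P$ is of order $1/\sqrt{\log n}$, so the second term dominates the guarantee \eqref{eq:old}.

\section{Joint Decoding of Overlapping Windows}\label{sec:dec}

\subsection{Problem Formulation}

Fix $\beta\ge1$ and put $B=\sigma n^\beta$. Unless stated otherwise, constants depend only on $\beta$, and $n$ exceeds such a constant. Throughout, $1\le\kappa\le n/8$ and $p=\kappa/n$. These parameters are known to the decoder.

\begin{mydef}[Randomly supported stream]
A random stream belongs to $\mathcal X(\kappa,\theta)$ if the indicators $b_j=1_{\{x_j\ne0\}}$ are independent Bernoulli$(p)$ variables and every non-zero entry satisfies $\theta\le|x_j|\le B$.
\end{mydef}

The support follows the random model of \cite{rcs}. The non-zero values are otherwise arbitrary, and may depend on each other and on the whole support. We set
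\[
L=\log\frac n\kappa,\qquad H=\kappa L,\qquad\omega=\frac{\log n}L,\qquad\gamma=2\beta+6,\qquad K=\lceil3\gamma\omega\rceil .
\]
Then $L>2$, $\log n\le H\le n$, $p\tau=\kappa/r$ and $p^{K/3}\le n^{-\gamma}$. If $\kappa\le n^{1-\alpha}$, then $\omega\le1/\alpha$. Some results use the row condition
\begin{equation}\label{eq:R}
m\ge C_0L\left(\log n+\frac\kappa r\right),\tag{R}
\end{equation}
where $C_0$ is a large constant. For $\tau=1$, it holds as soon as $m\ge2C_0\log^2n$, whatever the value of $\kappa$.

\subsection{Shortening the Windows}

Define the \emph{difference stream} $d_j=x_j-x_{j-n}$. For a lag $1\le q\le r$, define the \emph{short windows} $V_t=\{t\tau,\dots,(t+q)\tau-1\}$ and the vectors $\uv^{(t)}=\y^{(t+q-r)}-\y^{(t-r)}$. Each index lies in $q$ short windows.

\begin{lemma}[Window shortening]\label{lem:short}
We have $\uv^{(t)}=\sum_{j\in V_t}\av_jd_j+\ze^{(t)}$, where any finite collection of the $\ze^{(t)}$ is centered Gaussian with joint covariance at most $4\sigma^2\vec I$.
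\end{lemma}
\begin{proof}
In passing from $W_{t-r}$ to $W_{t+q-r}$, the indices in $V_t$ enter and those in $V_t-n$ leave. Moreover, $\av_{j-n}=\av_j$. The noise is the difference of two shifts of a white sequence, and a difference of two shifts has operator norm at most $2$.
\end{proof}

For $q=1$, this is the recursion used by the encoder of \cite{rcs}. For general $q$, it says that the decoder has RCS measurements of $\{d_j\}$ with a window length of its own choosing. A small $q$ puts few non-zero entries in each window, while a large $q$ gives more repetitions.

\subsection{Stacking Overlapping Windows}

We combine the repetitions before any non-linear step is taken.

\begin{lemma}[Stacking]\label{lem:stack}
Suppose that $\uv^{(t)}=\sum_{j\in V_t}\vec e_jf_j+\ze^{(t)}$ for $|t-t_0|<q$, with deterministic $\vec e_j,f_j$ and with noise as in Lemma~\ref{lem:short}. Let $J$ be the union of these $V_t$, and let $D\ge s\ge1$. Assume that:
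\begin{itemize}
\item at most $s$ of the $f_j$, $j\in J$, are non-zero;
\item each matrix $[\vec e_j]_{j\in V_t}$ has $\delta_{3s}\le1/4$;
\item $J$ has at most $e^D$ subsets of size at most $2s$.
\end{itemize}
Then iterative hard thresholding gives estimates $\hat f_j$ such that, for every $\xi\ge0$,
\[
\Prob\Big(\sum_{j\in V_{t_0}}(\hat f_j-f_j)^2>\frac{C\sigma^2(D+\xi)}q\Big)\le e^{-\xi}.
\]
\end{lemma}
\begin{proof}
Let $N_j$ count the windows under consideration that contain $j$, so that $N_j=q$ on $V_{t_0}$. Stack the equations as $\uv=\Ps\g+\ze$, where $g_j=\sqrt{N_j}f_j$. If $\vv$ is $3s$-sparse, then
\[
\|\Ps\vv\|^2=\sum_t\Big\|\sum_{j\in V_t}\frac{\vec e_jv_j}{\sqrt{N_j}}\Big\|^2
\]
is within a factor $1\pm\frac14$ of $\sum_t\sum_{j\in V_t}v_j^2/N_j=\|\vv\|^2$. So $\Ps$ also has $\delta_{3s}\le1/4$.

Start from $\g^0=\vec0$. Let $\g^{k+1}$ keep the $s$ entries of largest magnitude of $\vv^k=\g^k+\Ps^\top(\uv-\Ps\g^k)$. Put $Z=\max_{|T|\le2s}\|\Ps_T^\top\ze\|$. If $T$ is the union of the supports of $\g$ and $\g^{k+1}$, then $\|(\g^{k+1}-\vv^k)_T\|\le\|(\g-\vv^k)_T\|$. Since $\vv^k-\g=(\vec I-\Ps^\top\Ps)(\g^k-\g)+\Ps^\top\ze$, we get
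\[
\|\g^{k+1}-\g\|\le2\|(\vv^k-\g)_T\|\le\tfrac12\|\g^k-\g\|+2Z .
\]
Also, $\frac34\|\g\|\le\|\Ps^\top\uv\|+Z$. Stop once $2^k\ge1+\|\Ps^\top\uv\|/\sigma$, and set $\hat f_j=g_j^k/\sqrt{N_j}$. At that point,
\[
\|\g^k-\g\|\le2^{-k}\|\g\|+4Z\le2\sigma+6Z .
\]
For each $T$ with $|T|\le2s$, the unit sphere of $\R^T$ has a $\frac12$-net of at most $25^s$ points. For each net point $\vv$, the variance of $\langle\Ps\vv,\ze\rangle$ is at most $5\sigma^2$. Thus $\Prob(Z>2t)\le e^D25^se^{-t^2/(10\sigma^2)}$, and the claim follows.
\end{proof}

\subsection{De-biasing}

We next form entrywise estimates $z_j$ of $d_j$, together with a noise level $\varepsilon$. There are two constructions.

\textbf{One-step estimate.} If $\tau=1$ and $\A$ has unit columns, take $q=1$, $z_j=\langle\av_j,\uv^{(j)}\rangle$ and $\varepsilon^2=2\sigma^2$.

\textbf{De-biased estimate.} If $\A$ is spherical and \eqref{eq:R} holds, take
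\[
s=\lfloor c_1m/L\rfloor,\qquad q=\min\left\{r,\left\lfloor\frac s{36p\tau}\right\rfloor\right\},\qquad\varepsilon^2=\frac{C_2\sigma^2}q .
\]
Here $c_1$ is a small absolute constant, $C_2$ is a large one, and $C_0$ is chosen after $c_1$. By \eqref{eq:R}, $s\ge\frac12c_1C_0(\log n+p\tau)$. Hence $q\ge1$ and
\begin{equation}\label{eq:eps}
\varepsilon^2\le C_2\sigma^2\max\left\{\frac1r,\frac{72p\tau}s\right\}\le\frac{C\sigma^2}r\left(1+\frac Hm\right).
\end{equation}
Let one prime denote the first $\lfloor m/2\rfloor$ rows, and two primes the remaining rows. The \emph{blocks} $V_{kq}$, $k\in\Z$, partition $\Z$. On each block, run the method of Lemma~\ref{lem:stack} on the first rows, with $\vec e_j=\av_j'/\|\av_j'\|$ and $f_j=\|\av_j'\|d_j$. Put $\hat d_j=\hat f_j/\|\av_j'\|$. Then correct this value with the remaining rows:
\begin{equation}\label{eq:z}
z_j=\hat d_j+\frac1q\sum_{t:\,j\in V_t}\Big\langle\frac{\av_j''}{\|\av_j''\|^2},\ \uv''^{(t)}-\sum_{k\in V_t}\av_k''\hat d_k\Big\rangle .
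\end{equation}

\begin{lemma}[Entrywise error]\label{lem:debias}
Let the stream be in $\mathcal X(\kappa,0)$. Fix $j$, and put $E_k=\sum_{\nu=0}^{k-1}(z_{j-\nu n}-d_{j-\nu n})$. For either construction, there is an event $G_j$ with $\Prob(G_j^c)\le n^{-\gamma}$ such that
\[
\Prob(G_j,\ |E_k|\ge k\varepsilon t)\le2e^{-t^2/2}\qquad(1\le k\le2K,\ t>0).
\]
\end{lemma}
\begin{proof}
For the one-step estimate, each summand is $\mathcal N(0,2\sigma^2)$, so we take $G_j$ to be the whole space.

For the de-biased estimate, call a block \emph{relevant} if it contains some $j-\nu n$ with $0\le\nu<2K$, or is adjacent to such a block. There are at most $6K$ relevant blocks. The set $J$ attached to a block has size at most $3q\tau\le s/(12p)$. The number of its subsets of size at most $3s$ is therefore at most
\[
p^{-3s}(1+p)^{|J|}\le e^{4sL}\le e^{4c_1m}.
\]
Let $G_j$ be the intersection of four events.
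\begin{enumerate}
\item All $\|\av_k'\|$ and $\|\av_k''\|$ are at least $1/2$. By (P1), this fails with probability at most $Cne^{-cm}$.
\item All matrices $[\vec e_k]_{k\in V_t}$ have $\delta_{3s}\le1/4$. There are at most $r$ distinct ones, and each is spherical because $q\tau\le n$. By (P2) and the count above, this fails with probability at most $2ne^{-cm}$ if $c_1$ is small.
\item For each relevant block, $\{d_k\}$ has at most $s$ non-zero entries in $J$. Their number is at most $\sum_{k\in J}b_k+\sum_{k\in J}b_{k-n}$, and each sum has mean at most $s/12$. By (P3), this fails with probability at most $12K2^{-s/2}$.
\item On each relevant block, $\sum_k(\hat d_k-d_k)^2\le C\sigma^2m/q$. Given the first three events, this fails with probability at most $6Ke^{-m}$, by Lemma~\ref{lem:stack} with $D=\xi=m$.
\end{enumerate}
For large $C_0$, these probabilities sum to at most $n^{-\gamma}$.

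Condition on the stream, on the first rows of $\A$ and of the noise, and on $\av_j''$. This determines $G_j$ and all $\hat d_k$. The other $n-1$ vectors $\av_k''$ remain independent and uniform on spheres of radius at most $1$. Assume that $G_j$ holds, and put $\vv=\av_j''/\|\av_j''\|^2$, so that $\|\vv\|\le2$. For $j'=j-\nu n$, equation \eqref{eq:z} gives
\[
z_{j'}-d_{j'}=\sum_{0<|k-j'|<q\tau}\rho_k(d_k-\hat d_k)\langle\vv,\av_k''\rangle+\frac1q\sum_{t:\,j'\in V_t}\langle\vv,\ze''^{(t)}\rangle,
\]
where $\rho_k=q^{-1}|\{t:j',k\in V_t\}|\le1$.

The first sum involves at most three blocks. Since $q\tau\le n$, it does not involve the column $\av_j''$ other than through $\vv$, and it involves each other column at most twice. By (P1), it has proxy $(C/m)(\sigma^2m/q)=C\sigma^2/q$. The second sum is an independent Gaussian variable of variance at most $16\sigma^2/q$. So $z_{j'}-d_{j'}$ has proxy $\varepsilon^2$ if $C_2$ is large. Hence $E_k$ has proxy $k^2\varepsilon^2$, which gives the tail bound.
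\end{proof}

\subsection{Voting across Periods}

Summing all past differences would let the noise accumulate. Instead, we use the short sums
\[
S_k=\sum_{\nu=0}^{k-1}z_{j-\nu n}=x_j-x_{j-kn}+E_k .
\]
Most of the $x_{j-kn}$ vanish, so most of the $S_k$ are close to $x_j$. Let $M_k(j)$ be the median of $S_1,\dots,S_{2k-1}$.

\begin{lemma}[Voting]\label{lem:vote}
For $1\le k\le K$ and $t>0$,
\[
\Prob\big(G_j,\ |M_k(j)-x_j|\ge2k\varepsilon t\big)\le p^{(k+2)/3}+4ke^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
The probability that at least $k$ of $x_{j-n},\dots,x_{j-(2k-1)n}$ are non-zero is at most
\[
\binom{2k-1}kp^k\le p(4p)^{k-1}\le p^{(k+2)/3},
\]
because $4p\le p^{1/3}$ for $p\le1/8$. Otherwise, a majority of the $S_\nu$ lie within $\max_{\nu<2k}|E_\nu|$ of $x_j$, and so does their median. Apply Lemma~\ref{lem:debias} and a union bound over $\nu$.
\end{proof}

\subsection{Least Squares on the Support}

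To estimate window $i$, we use the \emph{buffer} of measurements $\y^{(t)}$ with $i-(K+1)r\le t\le i+r$. They involve a set $U_i$ of $(K+3)n$ indices. Let $\x^\circ$ be a least-squares fit to the whole buffer, among vectors supported on $\{k\in U_i:b_k=1\}$. We bound its variance by letting the lag depend on the local density of the support.

\begin{lemma}[Error on a known support]\label{lem:ls}
Let $\A$ be spherical with $m\ge4$, and let the stream be in $\mathcal X(\kappa,0)$. Suppose that $\tau=1$ or that \eqref{eq:R} holds. For each $j\in W_i$, there is an event $F_j$ with $\Prob(F_j^c)\le2n^{-\gamma}$ and
\[
\E[(x_j^\circ-x_j)^2;F_j]\le\frac{p\sigma^2}r\left(1+\frac{C\kappa}m\right).
\]
\end{lemma}
\begin{proof}
The error is zero if $b_j=0$, so we condition on $b_j=1$. By (P4), it suffices to exhibit a linear estimator of $x_j$ that is unbiased given $\A$ and the support, and to bound the mean of its variance.

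Put $l=\lfloor(m-2)/2\rfloor$, so that $l\ge m/5$ and $m-l-2\ge l$. Suppose that a measurement involves $\av_j$ and $k\le l$ other columns. Let $\vec\Pi$ project onto the orthogonal complement of those other columns. The \emph{nulling vector} $\vec c=\vec\Pi\av_j/\|\vec\Pi\av_j\|^2$ extracts the coefficient of $\av_j$. By (P1),
\begin{equation}\label{eq:null}
\E\|\vec c\|^2=\frac{m-2}{m-k-2}\le1+\frac kl\le2 .
\end{equation}
Let $X$ count the indices $k$ with $0<|k-j|<n$ and $b_k=1$. Then $\E X\le2\kappa$.

\emph{Case $X\le l$.} Apply a nulling vector to each of the $r$ windows containing $j$, and average. The noises are independent, so the variance, averaged over $\A$, is at most $(\sigma^2/r)(1+X/l)$. This case contributes at most $(\sigma^2/r)(1+2\kappa/l)$.

\emph{Case $X>l$.} Fix $j'=j-\nu n$ with $0\le\nu<K$. Let $N(q)$ count the indices $k\ne j'$ that share a short window of lag $q$ with $j'$ and have $b_k+b_{k-n}\ge1$. This count is non-decreasing in $q$. Put
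\[
q_0=\max\left\{1,\left\lfloor\min\left\{\frac r2,\frac l{p\tau}\right\}\right\rfloor\right\},\qquad\text{so that}\qquad\frac1{q_0}\le\frac4r+\frac{2p\tau}l .
\]
Let $Q_\nu$ be the largest $q\le q_0$ with $N(q)\le l$, or $0$ if there is none. If $Q_\nu\ge1$, apply nulling vectors to the $Q_\nu$ short windows of lag $Q_\nu$ that contain $j'$, and average. These windows use only measurements in the buffer. By Lemma~\ref{lem:short} and \eqref{eq:null}, we obtain an unbiased estimator of $d_{j'}$ whose variance, averaged over $\A$, is at most $8\sigma^2/Q_\nu$.

For $q\le r/2$, the indices $k$ and $k-n$ that occur in $N(q)$ are all distinct. So $N(q)$ is at most a binomial variable of mean at most $4qp\tau$. Its second factorial moment gives $\Prob(N(q)>l)\le(4qp\tau/l)^2$. Therefore
\begin{equation}\label{eq:Q}
\E\left[\frac1{Q_\nu}-\frac1{q_0};\ Q_\nu\ge1\right]\le\sum_{q=1}^{q_0-1}\frac{\Prob(N(q+1)>l)}{q(q+1)}\le32(q_0-1)\left(\frac{p\tau}l\right)^2\le\frac{32p\tau}l .
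\end{equation}
Since $\Prob(X>l)\le2\kappa/l$ and $p\tau=\kappa/r$, it follows that
\[
\E[Q_\nu^{-1};\ Q_\nu\ge1,\ X>l]\le\frac{42\kappa}{rl}.
\]

Let $k_*=\min\{k\ge1:b_{j-kn}=0\}$. Then $x_j=\sum_{\nu<k_*}d_{j-\nu n}$, and $\E k_*^2=(1+p)/(1-p)^2\le2$. Define
\[
F_j=\{k_*\le K\}\cap\{Q_\nu\ge1\text{ for all }\nu<K\}.
\]
On $F_j$, add the estimators of the $d_{j-\nu n}$, $\nu<k_*$. By Cauchy--Schwarz, the variance of the sum, averaged over $\A$, is at most $k_*\sum_{\nu<k_*}8\sigma^2/Q_\nu$. The variable $k_*$ depends only on the $b_k$ with $k\equiv j\pmod n$, while $X$ and the $Q_\nu$ depend only on the other $b_k$. By independence, this case contributes at most
\[
8\sigma^2\cdot\E k_*^2\cdot\frac{42\kappa}{rl}\le\frac{C\sigma^2\kappa}{rm}.
\]

Finally, $\Prob(k_*>K)=p^K\le n^{-\gamma}$. If $\tau=1$, then $N(1)=0$, so $Q_\nu\ge1$ always. Under \eqref{eq:R}, (P3) gives $\Prob(Q_\nu=0)\le2^{1-l/2}\le n^{-\gamma}/K$.
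\end{proof}

\subsection{The Proposed Algorithm}\label{sec:alg}

Define the radii and the detection level
\[
R_k=4k^{3/2}\varepsilon\sqrt L,\qquad\theta_0=4K\varepsilon\sqrt{2\gamma\log n}.
\]
The decoder has two outputs. The first, $\hat\x$, is meant for arbitrary magnitudes. The second, $\bar\x$, is meant for magnitudes of at least $\theta_0$.
\begin{enumerate}
\item \textbf{Differences.} Compute the de-biased $z_j$ if $\A$ is spherical and \eqref{eq:R} holds. Otherwise compute the one-step $z_j$.
\item \textbf{Voting.} For $1\le k\le K$, form the intervals $I_k=[M_k(j)-R_k,\,M_k(j)+R_k]$.
\item \textbf{First output.} Let $\hat k$ be the least $k$ for which $I_k\cap\dots\cap I_K$ is non-empty. Let $\hat x_j$ be the point of this intersection closest to $0$, clipped to $[-B,B]$.
\item \textbf{Support detection.} Put $\hat S=\{j:|M_K(j)|\ge\theta_0/2\}$.
\item \textbf{Second output.} Fit the buffer by least squares on $\hat S\cap U_i$. Let $\bar\x^{(i)}$ be the restriction of the fit to $W_i$, with entries clipped to $[-B,B]$.
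\end{enumerate}
By \eqref{eq:eps},
\begin{equation}\label{eq:theta}
\theta_0^2\le C\omega^2\sigma^2\log n\cdot
\begin{cases}(1+H/m)/r&\text{for the de-biased estimate,}\\1&\text{for the one-step estimate.}\end{cases}
\end{equation}
Both outputs for a window are available once $4n$ further entries have been sampled, and they look back over $O(\omega n)$ entries. For a stream that starts at time $0$, our bounds therefore apply after the first $O(\omega n)$ entries.

\section{Extensions}\label{sec:ext}

\subsection{A Fixed Matrix and Arbitrary Supports}

If $m<2\kappa$, two distinct $\kappa$-sparse vectors have the same image under $\A$, and their periodic extensions cannot be told apart. So results with few rows need some assumption on the stream beyond sparsity. With a restricted isometry, no such assumption is needed.

\begin{theorem}[Arbitrary supports]\label{thm:fixed}
Let $\kappa$ be an integer and let $\A$ have $\delta_{9\kappa}\le1/4$. Put $\eta=C_1\sigma\sqrt{H/r}$, where $C_1$ is a large absolute constant. There are polynomial-time decoders with the following guarantees for every deterministic stream whose windows are $\kappa$-sparse. The first has $\MSE(i)\le C\sigma^2H/r$. If all non-zero magnitudes exceed $2\eta$, the second has
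\[
\MSE(i)\le\frac{\sigma^2}r\left(\frac{\|\x^{(i)}\|_0}{1-\delta_\kappa}+\frac1n\right).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:stack} directly to \eqref{eq:model}, with $q=r$, $s=3\kappa$ and $t_0\in\{i-r,i,i+r\}$. We may take $D=8H$, since $p^{-6\kappa}(1+p)^{3n}\le e^{8H}$. Let $\Delta$ be the Euclidean error of this preliminary estimate on $U=W_{i-r}\cup W_i\cup W_{i+r}$. Since $H\ge\log n$, the lemma gives $\Prob(\Delta>\eta)\le3n^{-8}$ and $\E\Delta^4\le C\eta^4$. This proves the first claim.

For the second, keep the indices of $U$ whose estimates exceed $\eta$ in magnitude. Fit the windows $|t-i|<r$ by least squares on these indices. Restrict the fit to $W_i$, and project it onto the ball of radius $\eta$ around the preliminary estimate of $\x^{(i)}$.

If $\Delta\le\eta$, the support is correct and the ball contains $\x^{(i)}$, so the projection does not increase the error. On the correct support, the average of the $r$ single-window least-squares estimates of an entry has variance at most $\sigma^2/(r(1-\delta_\kappa))$. By (P4), the joint fit does at least as well. If $\Delta>\eta$, the error is at most $2\Delta$. By Cauchy--Schwarz, this event contributes at most $C\eta^2n^{-4}\le\sigma^2/(rn)$.
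\end{proof}

\begin{rem}[Comparison with \eqref{eq:old}]
For unit columns and $\kappa\ge2$, the matrix $\A^\top\A-\vec I$ has zero diagonal. Averaging its quadratic form over the $\kappa$-subsets of a support gives $\delta_{9\kappa}\le\frac{9\kappa-1}{\kappa-1}\delta_\kappa\le17\delta_\kappa$. So $\delta_\kappa\le1/68$ suffices. For $\tau=1$ we have $\eta\le C_1\sigma$, so magnitudes above $8\sigma\sqrt{2\log n}$ exceed $2\eta$. Theorem~\ref{thm:fixed} and Jensen's inequality then give
\[
\NE(i)\le\frac1{8\sqrt{n\log n}} .
\]
This removes the dominant term of \eqref{eq:old}, as well as the hypotheses on coherence, spectral norm, supports and signs.
\end{rem}

\subsection{A Single Row}

At the cost of a logarithmic factor, Lemma~\ref{lem:ls} extends to every matrix with unit columns. This includes a single row of ones, for which \eqref{eq:model} is a moving sum.

\begin{lemma}\label{lem:one}
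Let $\tau=1$ and $m\ge1$, and let $\A$ be any matrix with unit columns. Then the conclusion of Lemma~\ref{lem:ls} holds with right-hand side $C\sigma^2p^2L$.
\end{lemma}
\begin{proof}
Use the second case of that proof for every value of $X$, with $l=0$ and $q_0=\lfloor1/(2p)\rfloor\le n/2$. The nulling vector is now $\av_j$ itself, and $\Prob(N(q)>0)\le4qp$. The first inequality in \eqref{eq:Q} gives $\E Q_\nu^{-1}\le q_0^{-1}+4p\sum_{q<q_0}q^{-1}\le CpL$. The rest is unchanged.
\end{proof}

\section{Analysis}\label{sec:ana}

\subsection{Estimation Error}

\begin{theorem}[Error of joint decoding]\label{thm:main}
The algorithm of Section~\ref{sec:alg} has the following guarantees for every window $i$.
\begin{enumerate}
\item Let $\A$ be spherical and let \eqref{eq:R} hold. For every stream in $\mathcal X(\kappa,0)$, the output $\hat\x$ satisfies
\[
\MSE(i)\le\frac{C\sigma^2H}r\left(1+\frac Hm\right).
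\]
\item Let $\A$ be spherical with $m\ge4$, and suppose that $\tau=1$ or that \eqref{eq:R} holds. For every stream in $\mathcal X(\kappa,\theta)$ with $\theta\ge\theta_0$, the set $\hat S$ is correct on $U_i$ with probability at least $1-n^{2-\gamma}$. The output $\bar\x$ satisfies
\[
\MSE(i)\le\frac{\sigma^2\kappa}r\left(1+\frac{C\kappa}m+\frac1n\right),\qquad
\NE(i)\le\frac{C\sigma}\theta\sqrt{\frac{1+\kappa/m}r}.
\]
\item Let $\tau=1$, and let $\A$ be any matrix with $m\ge1$ rows and unit columns. With the one-step estimate, for every stream in $\mathcal X(\kappa,\theta)$ with $\theta\ge\theta_0$, the output $\bar\x$ satisfies $\NE(i)\le C(\sigma/\theta)\sqrt{H/n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clipping never increases the error of an entry, and it keeps that error below $2B$.

\emph{Part 1.} Fix $j$. Lemma~\ref{lem:vote} with $t=2\sqrt{kL}$ gives
\[
\Prob(G_j,\ x_j\notin I_k)\le p^{(k+2)/3}+4kp^{2k}\le2p^{(k+2)/3}\le4p\,2^{-k}.
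\]
Let $k^\circ$ be the largest $k\le K$ with $x_j\notin I_k$, or $0$ if there is none. If $k^\circ<K$, then $\hat k\le k^\circ+1$. Both $x_j$ and the selected point then lie in $I_{k^\circ+1}$, so the error is at most $2R_{k^\circ+1}$. If $k^\circ=0$ and $x_j=0$, the selected point is $0$ and there is no error. The event that $k^\circ=K$ or $G_j$ fails has probability at most $3n^{-\gamma}$. Thus
\[
\E(\hat x_j-x_j)^2\le4R_1^2p+\sum_{k\ge1}16R_{k+1}^2\,p\,2^{-k}+12B^2n^{-\gamma}\le Cp\varepsilon^2L+12\sigma^2n^{-6}.
\]
Sum over $j\in W_i$ and use \eqref{eq:eps}.

\emph{Part 2.} Lemma~\ref{lem:vote} with $k=K$ and $t=\sqrt{2\gamma\log n}$ gives
\[
\Prob(|M_K(j)-x_j|\ge\theta_0/2)\le(4K+2)n^{-\gamma}.
\]
Outside this event, the index $j$ is classified correctly. Since $K=O(\log n)$, a union bound over $U_i$ gives failure probability at most $n^{2-\gamma}$. When detection succeeds, $\bar x_j$ is the clipped value of $x_j^\circ$. By Lemma~\ref{lem:ls},
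\[
\MSE(i)\le\frac{\sigma^2\kappa}r\left(1+\frac{C\kappa}m\right)+4nB^2\left(n^{2-\gamma}+2n^{-\gamma}\right).
\]
The last term is at most $12\sigma^2n^{-3}\le\sigma^2\kappa/(rn)$.

Let $N=\|\x^{(i)}\|_0$. This variable is binomial, so $\E[1/N;N\ge1]\le2\E[1/(N+1)]\le2/\kappa$. Since $\|\x^{(i)}\|^2\ge N\theta^2$, Cauchy--Schwarz gives $\NE(i)^2\le2\,\MSE(i)/(\kappa\theta^2)$.

\emph{Part 3.} Repeat Part 2 with Lemma~\ref{lem:one} in place of Lemma~\ref{lem:ls}.
\end{proof}

\subsection{Lower Bounds}

In this subsection, $\A$ is any matrix whose columns have norm at most $1$. Random matrices are covered by conditioning. A decoder may be any function of $\A$ and of all past and future measurements.

Reveal to the decoder all entries outside $W_i$. What remains is the model $\vec Y=\vec\Phi\x^{(i)}+\text{noise}$, which stacks the $2r-1$ windows with $|t-i|<r$. Column $j$ of $\vec\Phi$ equals $\av_j$ in $r$ consecutive row blocks and is zero elsewhere. The next lemma shows that such columns are close to a subspace of low dimension. This is the source of the terms $\kappa/m$ and $H/m$.

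\begin{lemma}[Eigenvalue decay]\label{lem:eig}
Let $S\subseteq W_i$ have size $N$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\vec\Phi_S^\top\vec\Phi_S$. Then
\[
\sum_k\lambda_k\le rN\qquad\text{and}\qquad\lambda_k\le\frac{12mrN}{k^2}.
\]
\end{lemma}
\begin{proof}
The first bound is the trace bound. It gives $\lambda_k\le rN/k$, which proves the second bound for $k\le12m$.

For $k>12m$, put $g=\lceil6mr/k\rceil\le r$. Split the $2r-1$ window indices into consecutive groups of size at most $g$, using at most $3r/g\le k/(2m)$ groups. The vectors whose row blocks are constant on each group form a subspace of dimension at most $k/2$.

A column of $\vec\Phi$ is non-constant on at most two groups. If it occupies $a$ places of a group of size $g'$, that group adds at most $a(g'-a)/g'\le(g-1)/2$ to its squared distance from the subspace. Each column thus has squared distance at most $g-1\le6mr/k$. By the Eckart--Young theorem,
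\[
\frac k2\lambda_k\le\sum_{\nu>k/2}\lambda_\nu\le\frac{6mrN}k .\qedhere
\]
\end{proof}

\begin{theorem}[Converse]\label{thm:low}
Let $0<\theta\le B/2$, and put
\[
\theta_*^2=\frac{\sigma^2L}r\max\left\{1,\frac H{120m}\right\},\qquad v=\frac{\sigma^2}r\left(1+\frac\kappa m\right).
\]
For each statement below, there is a stream in $\mathcal X(\kappa,\theta)$, with independent entries and symmetric signs, on which it holds for every $\A$ and every decoder.
\begin{enumerate}
\item If $\theta\le\theta_*$, a support estimate misclassifies at least $\kappa/8$ indices of $W_i$ in expectation, and $\MSE(i)\ge\kappa\theta^2/32$.
\item $\NE(i)\ge c\min\{1,\sqrt v/\theta\}$ and $\MSE(i)\ge c\kappa\min\{\theta^2,v\}$.
\item $\MSE(i)\ge\kappa\,(r/\sigma^2+4\pi^2/\theta^2)^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the fact that, in Gaussian noise, a Gaussian input maximizes mutual information for a given covariance \cite{cover}.

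\emph{Part 1.} Let the non-zero values be $\pm\theta$, so that $\x^{(i)}$ has covariance $p\theta^2\vec I$. Apply Lemma~\ref{lem:eig} with $S=W_i$, together with $\int_0^\infty\log(1+a^2/t^2)\,dt=\pi a$. This gives
\[
I(\x^{(i)};\vec Y)\le\frac12\sum_k\log\left(1+\frac{p\theta^2\lambda_k}{\sigma^2}\right)
\le\min\left\{\frac{\kappa r\theta^2}{2\sigma^2},\ \frac{\pi\theta\sqrt{12\kappa mr}}{2\sigma}\right\}\le\frac H2 .
\]
The last step uses $\theta\le\theta_*$ and $12\pi^2<120$.

Let $nD$ be the expected number of misclassified indices, and let $h_2$ be the binary entropy. Independence of the $b_j$, Fano's inequality and concavity give $I(\x^{(i)};\vec Y)\ge n(h_2(p)-h_2(D))$. If $D<p/8$, then $h_2(D)\le\frac p8\log\frac{8e}p\le\frac5{16}pL$, whereas $h_2(p)\ge pL$. The mutual information would then exceed $H/2$. Hence $nD\ge\kappa/8$. Thresholding any estimate at magnitude $\theta/2$ gives a support estimate, and each of its mistakes costs at least $\theta^2/4$ in squared error.

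\emph{Part 2.} Let the magnitudes be uniform on $[\theta,2\theta]$. Reveal the support $S\subseteq W_i$ and the signs, and condition on them. Suppose that $N=|S|\ge\kappa/2$. By the Paley--Zygmund inequality, this has probability at least $1/8$.

Let $\Gamma$ be the geometric mean of the $N$ numbers $\theta^{-2}+\lambda_k/(12\sigma^2)$. The conditional differential entropy satisfies
\[
h(\x_S\mid\vec Y)=N\log\theta-I(\x_S;\vec Y)\ge-\frac N2\log\Gamma .
\]
The trace bound and the inequality of arithmetic and geometric means give $\Gamma\le\theta^{-2}+r/\sigma^2$. By the second bound of Lemma~\ref{lem:eig}, the $k$th number is at most $(N/k)^2(\theta^{-2}+mr/(N\sigma^2))$. Since $N^N/N!\le e^N$, we also get $\Gamma\le e^2(\theta^{-2}+mr/(N\sigma^2))$. Together these give $\Gamma\le C(\theta^{-2}+v^{-1})$.

Let $\vec\Delta$ be the estimation error on $S$. A real variable with mean absolute value $a$ has differential entropy at most $\log(2ea)$. Hence
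\[
h(\x_S\mid\vec Y)\le N\log\frac{2e\,\E\|\vec\Delta\|_1}N\le N\log\frac{2e\,\E\|\vec\Delta\|}{\sqrt N}.
\]
It follows that $\E\|\vec\Delta\|\ge c\sqrt N\min\{\theta,\sqrt v\}$. Both claims follow, by $\|\x^{(i)}\|\le2\theta\sqrt N$ and by Jensen's inequality respectively.

\emph{Part 3.} Give the magnitudes the density $(2/\theta)\sin^2(\pi t/\theta)$ on $[\theta,2\theta]$, whose Fisher information is $4\pi^2/\theta^2$. When $b_j=1$, reveal the whole stream except $|x_j|$. The measurements carry Fisher information at most $r/\sigma^2$ about $|x_j|$. The van Trees inequality \cite{gill} bounds the Bayes risk below by the reciprocal of the sum of these two quantities. Multiply by $p$ and sum over $j\in W_i$.
\end{proof}

Call an error \emph{optimal} over a class of streams if it is the least worst-case error attainable by a decoder and a possibly random matrix with columns of norm at most $1$.

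\begin{corollary}[Optimal rates]
Fix $\alpha\in(0,1)$. In parts 1 and 3, the constants and the least admissible $n$ may also depend on $\alpha$.
\begin{enumerate}
\item Let $\tau=1$, $\kappa\le n^{1-\alpha}$ and $\theta=C_3\sigma\sqrt{\log n}$, with $C_3$ large. For every $m\ge4$, the optimal normalized error over $\mathcal X(\kappa,\theta)$ is
\[
\Theta\left(\sqrt{\frac{1+\kappa/m}{n\log n}}\right).
\]
For $m\ge2C_0\log^2n$, this also holds with $\theta=8\sigma\sqrt{2\log n}$.
\item Under \eqref{eq:R}, the optimal $\MSE$ over $\mathcal X(\kappa,0)$ is $\Theta\big(\sigma^2(H/r)(1+H/m)\big)$.
\item Under \eqref{eq:R} and $\kappa\le n^{1-\alpha}$, the least magnitude at which the expected number of misclassified indices per window can be made $o(1)$ is $\Theta\big(\sigma\sqrt{(1+H/m)\log n/r}\big)$.
\item In the setting of Theorem~\ref{thm:main}, part 2, let $\theta\le B/2$, $n\to\infty$ and $m/\kappa\to\infty$. Then the optimal $\MSE$ is $(1+o(1))\sigma^2\kappa/r$.
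\end{enumerate}
\end{corollary}
\begin{proof}
For part 1, \eqref{eq:theta} gives $\theta_0\le C\sigma\sqrt{\log n}$ for the one-step estimate. Under \eqref{eq:R}, it gives $\theta_0^2\le C\sigma^2(p+\log n/n)=o(\sigma^2)$. So part 2 of Theorem~\ref{thm:main} applies. It is matched by part 2 of Theorem~\ref{thm:low}, since $v\le2\sigma^2\le\theta^2$.

For part 2, \eqref{eq:R} gives $\theta_*^2\le\sigma^2L\le B^2/4$. Use part 1 of both theorems, with $\theta=\theta_*$ in the converse. For part 3, $L\ge\alpha\log n$ and \eqref{eq:theta} give $\theta_0\le C\theta_*$, and $\theta_*$ has the stated order. For part 4, use part 3 of Theorem~\ref{thm:low} and $\theta_0^2\ge c\sigma^2\log n/r$.
\end{proof}

\begin{rem}[Sampling rate]
The encoder takes $m/\tau$ measurements per entry. Once $p\tau\ge\log n$, condition \eqref{eq:R} holds with $m/\tau=O(p\log(1/p))$. This is the usual CS rate, even when $m$ is far smaller than $\kappa$.
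\end{rem}

\begin{rem}[Linear sparsity]
The experiments of \cite{rcs} use $p=0.05$ and $m$ proportional to $\kappa$, a regime that \eqref{eq:old} does not cover. For spherical matrices, $\tau=1$ and large $n$, Theorem~\ref{thm:main} covers it, with $\theta_0^2=O(\sigma^2\log^3n/n)$.
\end{rem}

\subsection{Computational Complexity}

The encoder is unchanged and uses $O(m)$ operations per entry. With running sums, a product by $\Ps$ or $\Ps^\top$ costs $O(mq\tau)$ operations per block, or $O(m)$ per entry. The same holds for \eqref{eq:z}. With high probability, $\|\Ps^\top\uv\|/\sigma$ is polynomial in $n$, so hard thresholding stops after $O(\log n)$ iterations. Voting costs $O(K^2)$ per entry. Under \eqref{eq:R}, the estimate $\hat\x$ and the support $\hat S$ therefore cost $O(m\log n)$ operations per entry. The estimate $\bar\x^{(i)}$ needs one further least-squares fit, which has $O(\omega\kappa)$ unknowns on average when detection succeeds.

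\section{Conclusions and Future Work}

We have determined how the error of recursive compressed sensing depends on the number of measurements per window. Joint decoding attains the squared error $\sigma^2(\kappa/r)(1+\kappa/m)$ for detectable entries, and $\sigma^2(H/r)(1+H/m)$ for entries that may be arbitrarily small, up to constants. Neither order can be improved.

Three questions remain open. We have not found the optimal error for small entries when \eqref{eq:R} fails. Our upper and lower bounds on the detection level differ by a power of $\omega$, which is unbounded for nearly linear sparsity. Finally, we obtain the exact leading constant only when $m/\kappa\to\infty$.

\begin{thebibliography}{99}
\bibitem{donoho} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1289--1306, 2006.
\bibitem{candestao} E.~J. Cand\`es and T.~Tao, ``Near-optimal signal recovery from random projections: Universal encoding strategies?'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, pp.~5406--5425, 2006.
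\bibitem{rcs} N.~M. Freris, O.~\"O\c{c}al, and M.~Vetterli, ``Recursive compressed sensing,'' arXiv:1312.4895, 2013.
\bibitem{sopasakis} P.~Sopasakis, N.~Freris, and P.~Patrinos, ``Accelerated reconstruction of a compressively sampled data stream,'' arXiv:1605.02341, 2016.
\bibitem{asif} M.~S. Asif and J.~Romberg, ``Sparse recovery of streaming signals using $\ell_1$-homotopy,'' arXiv:1306.3331, 2013.
\bibitem{romberg} J.~Romberg, ``Streaming reconstruction from non-uniform samples,'' arXiv:2208.01719, 2022.
\bibitem{vaswani} N.~Vaswani and J.~Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: A review,'' arXiv:1602.04518, 2016.
\bibitem{box} P.~F. Felzenszwalb, ``Deconvolution with a box,'' arXiv:2407.11685, 2024.
\bibitem{iht} T.~Blumensath and M.~E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, no.~3, pp.~265--274, 2009.
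\bibitem{foucart} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{ndaoud} M.~Ndaoud and A.~B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' arXiv:1809.03145, 2018.
\bibitem{lepski} O.~V. Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, no.~3, pp.~454--466, 1991.
\bibitem{gn} A.~Goldenshluger and A.~Nemirovski, ``On spatially adaptive estimation of nonparametric regression,'' \emph{Math. Methods Statist.}, vol.~6, no.~2, pp.~135--170, 1997.
\bibitem{sarvotham} S.~Sarvotham, D.~Baron, and R.~G. Baraniuk, ``Measurements vs. bits: Compressed sensing meets information theory,'' in \emph{Proc. 44th Allerton Conf.}, 2006.
\bibitem{vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012, pp.~210--268.
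\bibitem{candesplan} E.~J. Cand\`es and Y.~Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol.~37, pp.~2145--2177, 2009.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{gill} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.
\end{thebibliography}

\end{document}
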